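# The Price of a No-regret Guarantee for Convergence to Nash Equilibrium in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether fast convergence to Nash equilibrium and small regret against arbitrary opponents are compatible in Markov potential games with bandit feedback. We show that they conflict, and we determine the rate at which one is traded for the other. Suppose each player has at most $m$ actions and each step ends the game with probability at least $\kappa$. Let $\theta=\ln m/\ln\frac1{1-\kappa}$. If an algorithm has regret $T^\rho$ and self-play Nash regret $T^\nu$, up to factors polynomial in the size of the game, then
$$\theta(1-\rho)\le\min\{\rho,\nu\}.$$
A decentralized algorithm shows that this condition is also sufficient on a region that contains all $\rho,\nu\ge3/4$. It uses no communication or shared randomness, and its bounds contain no distribution mismatch coefficient. In particular, the pair of rates $(T^{4/5},T^{4/5})$ stated by Dong, Wang and Yu (2024) is attainable if and only if $m(1-\kappa)^4\le1$.

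## 1 Introduction

A Nash equilibrium is a natural target for players who learn side by side, and in potential games it can be reached by local improvements (Monderer and Shapley, 1996). A player also needs protection in case the others do not follow the intended learning rule. This gives two measures of performance. *Nash regret* adds up the equilibrium gaps when everyone follows the rule. *Regret* compares one player's cost with that of her best fixed policy when the others behave arbitrarily.

Dong et al. (2024) proposed to control both measures in Markov potential games with random stopping, and stated a bound of $O(T^{4/5})$ for each. We ask a question that comes before the choice of algorithm: **does one guarantee have to be paid for with the other?**

It does. An opponent can correlate her choices across states so that one long sequence of actions becomes profitable, while every other observation looks as it would in a fixed environment. A player who wants small regret must search for such sequences even when her partners are honest. The search keeps her away from equilibrium.

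The harder task is to show that this is the only price. To have regret $R$ and Nash regret $N$ on the frontier, a player may need to explore in a fraction $N/R$ of the episodes. This is far more than the permitted average gap $N/T$, so the usual mixing with a uniform policy is too expensive. Players cannot simply take turns, because an adversary would exploit the episodes in which a player is known not to explore. Exploration that is cheap for the explorer can also give *another* player a large incentive to deviate.

In this work, we prove the lower bound and give an algorithm that overcomes these obstacles. The algorithm keeps a distribution over policies that explores enough to certify small regret while barely raising the potential. Whenever this exploration creates an equilibrium gap, the players convert the gap into a decrease of the potential. Table 1 summarizes the results.

**Table 1.** Dependence on the number of episodes $T$, omitting logarithms and game-dependent factors.

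| | Nash regret | Regret |
|---|---|---|
| Leonardos et al. (2022) | $T^{5/6}$ | N/A |
| Song et al. (2021), finite horizon, by explore-then-commit | $T^{3/4}$ | N/A |
| Etesami (2026), discounted | $T^{3/4}$ plus approximation terms | N/A |
| Dong et al. (2024) | $T^{4/5}$ | $T^{4/5}$ (see Remark 2) |
| **Theorem 1**, any algorithm | at most $N$ | at least $TN^{-1/\theta}-N$ |
| **Theorems 2 and 3** | any $N\in[T^{2/3},T]$ | $TN^{-1/\theta}+N+(T/N)^3$ |

## 2 Related Works

**Potential game and Markov potential game.** Panageas et al. (2023) obtained sublinear regret and Nash regret together in congestion games. For Markov potential games, Leonardos et al. (2022) and Ding et al. (2022) analyzed independent policy gradient. Song et al. (2021) found an $\epsilon$-equilibrium in $\widetilde O(\epsilon^{-3})$ episodes by coordinated best responses. Etesami (2026) obtained an average gap of $\widetilde O(T^{-1/4})$ with no mismatch coefficient, up to additive terms that include the sensitivity of the transitions. These results for Markov games concern self-play. To our knowledge, no trade-off with adversarial regret was known.

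**Arbitrary opponents.** The closest lower bound is that of Tian et al. (2021): with unobserved opponents and horizon $H$, regret is $\Omega(\min\{\sqrt{2^HT},T\})$. Liu et al. (2022), Schlisselberg et al. (2026) and Wang et al. (2026) study related finite-horizon problems. Our hard game combines a lock in the style of Tian et al. with the parity idea of Abbasi-Yadkori et al. (2013). Its analysis follows the logic of the Pareto regret frontier for bandits (Lattimore, 2015). An exponent of the same kind as $\theta$ occurs in open-loop planning (Bubeck and Munos, 2010).

**Algorithmic ideas.** Testing the environment and switching to a safe rule is familiar from Conitzer and Sandholm (2007) and Bubeck and Slivkins (2012). Our safe rule is Exp4 (Auer et al., 2002) with implicit exploration (Neu, 2015), applied to trajectories. We also use the Prod update (Cesa-Bianchi et al., 2007), descent directions chosen by an online learner (Cutkosky et al., 2023), reusable trajectories (Kearns et al., 1999), best responses with inertia (Arslan and Yüksel, 2017), and optimism (Jaksch et al., 2010). The new step is Lemma 1, which controls the simultaneous exploration of all players with a single energy function.

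## 3 Limits of No-regret Learning for Markov Potential Games

### 3.1 Markov Potential Games

There are $n$ players and $S$ states. Each player has at most $m$ actions, where $m\ge2$. An episode starts from a distribution $\mu_0$. At step $h=0,1,\dots$, the costs $C_i^h\in[0,1]$ and the successor are drawn from a law that depends only on the state and the joint action. The successor is either a state or "stop", and "stop" always has probability at least $\kappa\in(0,1)$. Costs after stopping are zero. We write
$$\gamma=1-\kappa,\qquad \theta=\frac{\ln m}{\ln(1/\gamma)},\qquad\text{so that}\quad\gamma=m^{-1/\theta}.$$

**Learning protocol.** Before episode $t\le T$, player $i$ chooses a stationary policy $\pi_i^t$ using her past observations and private randomness. She observes the states, her own actions and her own costs. She knows $n,S,m,\kappa,T$ and her index, but not the costs or transitions. Arbitrary opponents may use the game and the whole past to choose $\pi^t_{-i}$. They do not see her fresh random choice for episode $t$.

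**Value function and potential function.** Let $V_i(\pi)\in[0,1/\kappa]$ be the expected total cost of player $i$ in an episode. In a Markov potential game there is a function $\Phi$ with
$$V_i(\pi_i,\pi_{-i})-V_i(\pi_i',\pi_{-i})=\Phi(\pi_i,\pi_{-i})-\Phi(\pi_i',\pi_{-i})$$
for all players and stationary policies. Changing one player at a time shows that we may take $0\le\Phi\le n/\kappa$. The usual definition requires this identity from every initial state. Our upper bounds need it only from $\mu_0$, and our hard games satisfy it from every state.

**Solution concepts.** Let $\mathrm{Gap}_i(\pi)=V_i(\pi)-\min_{\pi_i'}V_i(\pi_i',\pi_{-i})$ and $\mathrm{Gap}(\pi)=\max_i\mathrm{Gap}_i(\pi)$.

**Definition 1 (Nash regret and regret).**
$$\text{Nash-regret}(T)=\sum_{t=1}^T\mathrm{Gap}(\pi^t),\qquad \mathrm{Regret}_i(T)=\max_{\pi_i}\sum_{t=1}^T\big(V_i(\pi^t)-V_i(\pi_i,\pi^t_{-i})\big).$$

Throughout, $\widetilde O(\cdot)$ hides a fixed polynomial in $n,S,m,1/\kappa$ and $\ln T$.

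**Definition 2 (Achievable exponents).** Fix $m$ and $\kappa$. A pair $(\rho,\nu)\in[0,1]^2$ is *achievable* if one algorithm has, in every such Markov potential game, expected regret $\widetilde O(T^\rho)$ against all opponents and expected Nash regret $\widetilde O(T^\nu)$ in self-play.

### 3.2 Lower bound for Markov potential games

**Theorem 1 (Price of small Nash regret).** *Let $N\ge1$ and $S=2\lceil\log_m(8N)\rceil+4$. There are two-player games $\Gamma_0$ and $\{\Gamma_\sigma\}$ with identical costs for both players, $S$ states and uniform $\mu_0$, for which the following holds. Suppose an algorithm for player 1 has expected Nash regret at most $N$, or expected regret at most $N$, in $\Gamma_0$ with some partner. Then in some $\Gamma_\sigma$, against some fixed sequence of opponent policies,*
$$\mathbb E[\mathrm{Regret}_1(T)]\ge\frac{\gamma^2}{8S}\cdot\frac{T}{(8N)^{1/\theta}}-N .$$

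**Remark 1.** Since $\mu_0$ is uniform, the distribution mismatch coefficient is at most $S/\kappa$. The difficulty does not come from states that are hard to reach.

**Remark 2.** Taking $N$ near $T^{\theta/(1+\theta)}$ shows that no algorithm has a regret exponent below $\theta/(1+\theta)$. The individual-regret theorem for Markov potential games in Dong et al. (2024) therefore cannot hold as stated when $\theta>4$. Its proof bounds the suboptimality of $\pi_i^{t+1}$ against $\pi_{-i}^t$, then reuses the bound against $\pi_{-i}^{t+1}$. This step fails for arbitrary opponents. The remark does not concern their Nash regret bounds.

*Proof outline (Theorem 1).* Player 1 can pay a small fee or enter a corridor of length about $\log_mN$. In $\Gamma_0$, entering is slightly worse than paying, so a budget of $N$ buys only $O(N)$ complete traversals. Some action sequence $\sigma$ is then likely to remain untested. In $\Gamma_\sigma$, the opponent makes that sequence free and changes no other observation. The player keeps paying a fee of order $\gamma^{\log_mN}=N^{-1/\theta}$. ∎

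## 4 Attaining the Trade-off in Markov Potential Games

### 4.1 Algorithm for Markov potential games

Let $T\ge64$ and choose a Nash regret budget $N\in[T^{2/3},T]$. Set
$$J=\lceil T/N\rceil,\qquad K=\lceil T/J^2\rceil,\qquad H=\lceil\log_mN\rceil,\qquad L=\lceil10nSm\kappa^{-1}\ln(T/\kappa)\rceil,$$
$$D=\sum_{h=0}^{H-1}m^{h+1}\gamma^h,\qquad\beta=\frac1{JD},\qquad\eta=\frac1{2LJ},\qquad R=N+TN^{-1/\theta}.$$
The alarm threshold is $\Theta=L^{C}R$, where $C$ is the absolute constant in Lemma 2.

Let $\Pi_i$ be the set of stationary policies whose probabilities are multiples of $1/T$. Player $i$ keeps a distribution $q_i$ on $\Pi_i$ and a positive weight vector $w_i$ of total mass $|w_i|\le1$. We extend functions of policies multilinearly to $q=(q_1,\dots,q_n)$. In particular, $\mathrm{Gap}(q)$ is the expected gap of the profile *drawn* from $q$.

**Paths.** For a path $\tau=(s^0,a^0,\dots,s^h,a^h)$ of player $i$, write $|\tau|=h+1$ and
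$$x^\pi(\tau)=\prod_{k\le h}\pi(a^k\mid s^k),\qquad x^{q_i}(\tau)=\sum_{\pi}q_i(\pi)x^\pi(\tau).$$
Let $\ell_i(\tau;\pi_{-i})$ be the probability of visiting $s^0,\dots,s^h$ when she plays the fixed sequence $a^0,\dots,a^h$, multiplied by her mean cost at $(s^h,a^h)$. Let $\tau^h$ be her realized path through step $h$. If the policies are drawn from $q$, then for every $f\ge0$,
$$\mathbb E[C_i^hf(\tau^h)]=\sum_{|\tau|=h+1}\ell_i(\tau;q_{-i})\,x^{q_i}(\tau)f(\tau),\qquad\sum_{|\tau|\le H}\ell_i(\tau;q_{-i})\le D.\tag{1}$$
The inequality holds because each action sequence survives to step $h$ with probability at most $\gamma^h$.

When she draws her policy from $q_i$ in episode $t$, she computes
$$Y_t=\sum_{h<H}C_i^h,\qquad\widetilde V_t(\pi)=\sum_{h<H}\frac{C_i^h\,x^\pi(\tau^h)}{x^{q_i}(\tau^h)+\beta}.$$

**Optimistic values.** Put $\phi(\tau)=x^{q_i}(\tau)/(x^{q_i}(\tau)+2\beta)$ if $|\tau|\le H$, and $\phi(\tau)=1$ otherwise. Define
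$$g_i(\pi;q)=\sum_\tau\ell_i(\tau;q_{-i})\,x^\pi(\tau)\phi(\tau)\in[0,1/\kappa].$$
This is the cost of $\pi$ with a rebate on paths that $q_i$ rarely tries.

**Probing.** The players take turns of $JL$ episodes. In the turn of player $i$, every other player $k$ draws one policy from $q_k$ and holds it. Player $i$ draws a fresh policy in each episode from
$$r_i=(q_i+w_i)/(1+|w_i|).$$
She records the first initial state. For each $(h,s,a)$ with $h<L$, she records the cost and successor seen at its first visit. This table defines a deterministic $L$-step MDP, in which a missing entry stops the episode at no cost. Her estimate $\hat g_i(\pi)\in[0,L]$ is the expectation of $\sum_{h<L}C_i^h\phi(\tau^h)$ under $\pi$ in this MDP.

**Sweep.** Each player draws a current policy from $q_i$. The players then take turns of $J^2$ episodes, holding their current policies outside their own turns. In her turn, player $i$ is *active* with probability $1/(2n)$, decided by a private coin. If active, she runs the single-agent learner of Lemma 6 and then adopts the policy of a uniformly random episode of that turn. Otherwise she keeps playing her current policy.

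**Algorithm 1: Monitored exploration for Markov potential games (player $i$).**

1. Let $q_i$ be any point mass and let $w_i$ be uniform on $\Pi_i$.
2. Repeat for $J$ *rounds*:
   - Repeat for $J$ *iterations*:
     - **(a)** Take the Frank-Wolfe-type step $q_i\leftarrow(q_i+\eta w_i)/(1+\eta|w_i|)$.
     - **(b)** Play $K$ *regular* episodes, each with a fresh draw from $q_i$. After each one, compute $\max_{\pi\in\Pi_i}\sum_t(Y_t-\widetilde V_t(\pi))$ over all regular episodes so far. If it exceeds $\Theta$, raise an *alarm* and go to Line 3.
     - **(c)** Obtain $\hat g_i$ by probing, and set $u_i(\pi)=\langle q_i,\hat g_i\rangle-\hat g_i(\pi)$.
     - **(d)** Set $w_i'(\pi)=w_i(\pi)(1+\eta u_i(\pi))$ and $w_i\leftarrow w_i'/\max\{1,|w_i'|\}$.
   - Perform a sweep, and let $q_i$ be the point mass at the resulting policy. Keep $w_i$.
3. *Fallback.* In every remaining episode, draw from $q_i(\pi)\propto\exp(-\beta\sum_t\widetilde V_t(\pi))$, summing over the earlier fallback episodes.

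Play ends after $T$ episodes. Since $J^2K\ge T$, Line 3 is reached only through an alarm.

### 4.2 Analysis of the algorithm

**Theorem 2 (Nash regret).** *In self-play in a Markov potential game, Algorithm 1 satisfies* $\mathbb E[\text{Nash-regret}(T)]=\widetilde O(N)$.

**Theorem 3 (Regret for the $i$-th player).** *Against arbitrary opponents, a player who runs Algorithm 1 has*
$$\mathbb E[\mathrm{Regret}_i(T)]=\widetilde O\big(TN^{-1/\theta}+N+(T/N)^3\big).$$

**Corollary 1 (The frontier).** *Every achievable pair satisfies $\theta(1-\rho)\le\min\{\rho,\nu\}$. When $\rho+3\min\{\rho,\nu\}\ge3$, and in particular when $\rho,\nu\ge3/4$, this condition is also sufficient.*

**Remark 3.** For $\theta>3$, the whole segment
$$\rho=1-\frac\nu\theta,\qquad\frac{2\theta}{3\theta-1}\le\nu\le\frac\theta{1+\theta}$$
is achievable and Pareto optimal. For example, take $m=32$ and $\kappa=1/2$, so that $\theta=5$. The best possible regret is $T^{5/6}$, and it forces Nash regret $T^{5/6}$. Lowering the Nash regret to $T^{3/4}$ raises the optimal regret to $T^{17/20}$. As $\kappa\to0$, the Nash regret exponent of every regret-optimal algorithm tends to one.

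**Remark 4.** The pair $(4/5,4/5)$ is achievable exactly when $\theta\le4$, that is, when $m(1-\kappa)^4\le1$.

We outline the proofs here and give them in full in the appendix.

*Proof outline (Theorem 2).* The rebate in $g_i$ is the gradient of a logarithmic barrier. Define
$$B_i(q)=2\beta\sum_{|\tau|\le H}\ell_i(\tau;q_{-i})\ln\Big(1+\frac{x^{q_i}(\tau)}{2\beta}\Big).$$
Then $V_i-B_i$ is convex in $q_i$, and its gradient is $g_i(\cdot\,;q)$. The game with costs $V_i-B_i$ need not have a potential, because $B_i$ depends on the other players. It is close enough to having one that the following *energy* can be used:
$$\Psi(q)=\Phi(q)-\sum_iB_i(q),\qquad\mathcal E=\Psi(q)+\sum_i|w_i|.$$
Call $o_i=(|w_i'|-1)^+$ the *overflow* in Line (d). The *alarm-free process* is self-play of all $J$ rounds, with alarms ignored and no cutoff at $T$.

**Lemma 1 (Energy).** *In the alarm-free process, conditionally on the past:*

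1. *each iteration satisfies $\mathbb E[\mathcal E^{\rm new}+\sum_io_i]\le\mathcal E+\widetilde O(J^{-2})$;*
2. *each sweep started from $q$ satisfies $\mathbb E[\mathcal E^{\rm new}]\le\mathcal E-\mathrm{Gap}(q)/(4n)+\widetilde O(J^{-1})$.*

The energy is bounded, so the total overflow and the total gap at the ends of rounds are both $\widetilde O(1)$ in expectation. The distribution at the end of a round dominates those used within it, which bounds the Nash regret. Small overflow means that no policy looks much better than the play under $g_i$. This keeps the alarm silent.

**Lemma 2 (No false alarm).** *There is an absolute constant $C$ such that, with probability at least $1-1/T$, no player's statistic in Line (b) ever exceeds $L^CR$ in the alarm-free process.* ∎

*Proof outline (Theorem 3).* The estimates $\widetilde V_t$ overstate no policy's total cost by more than $\widetilde O(1/\beta)$. A silent alarm therefore certifies small regret on the regular episodes. After an alarm, exponential weights gives the same bound. The remaining episodes number $\widetilde O(J^3)$. ∎

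## 5 Conclusion

In Markov potential games, protection against arbitrary opponents can slow convergence among honest players. The rate of exchange is $\theta=\ln m/\ln\frac1{1-\kappa}$, and decentralized players can attain it. Two limitations remain. We have not determined the achievable pairs with $\rho+3\min\{\rho,\nu\}<3$. The upper bounds are also only statistical, since Algorithm 1 stores a weight for each of exponentially many policies.

## A Analysis for the lower bound

### A.1 Proof of Theorem 1

**The games.** In this proof let $H=\lceil\log_m(8N)\rceil$ and $\Delta=\gamma^{H+1}/4$. The states are a gate, a sink, and the pairs $(h,z)$ with layer $1\le h\le H+1$ and bit $z\in\{0,1\}$. Player 1 has actions $[m]$ and player 2 has actions $\{0,1\}$. Every step stops the game with probability exactly $\kappa$. The common costs, and the moves when the game continues, are as follows.

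- At the gate, action 1 of player 1 ("enter") costs $0$ and leads to layer 1. Her other actions cost $\Delta$ and lead to the sink.
- Layer $h\le H$ costs $0$ and leads to layer $h+1$.
- State $(H+1,z)$ costs $z$ and leads to the sink. The sink is absorbing and costs $0$.

In $\Gamma_0$, every new bit is uniform and independent. In $\Gamma_\sigma$, for $\sigma\in[m]^H$, let $\xi$ be the current action of player 2. Entering leads to $(1,\xi)$. At $(h,z)$, action $\sigma_h$ leads to $(h+1,z\oplus\xi)$, and any other action produces a uniform bit.

**Few sequences are tested in $\Gamma_0$.** Player 2 has no effect in $\Gamma_0$, and entering has expected cost $2\Delta$. Let $e_t$ be the probability of entering under $\pi_1^t$. The expected regret and the expected Nash regret both equal
$$\frac\Delta S\sum_t\mathbb E_0e_t\le N.\tag{2}$$
A *traversal* is an episode that starts at the gate and reaches layer $H+1$. The expected number of traversals is $\gamma^{H+1}S^{-1}\sum_t\mathbb E_0e_t\le4N\le m^H/2$. Each traversal uses one sequence in $[m]^H$. Hence some $\sigma$ has probability at most $1/2$ of ever being used in a traversal. Fix this $\sigma$, and let $E_t$ be the event that no traversal before episode $t$ uses it. Then $\mathbb P_0(E_t)\ge1/2$.

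**The opponent in $\Gamma_\sigma$.** Independently for each episode, player 2 draws $(\xi_0,\dots,\xi_H)$ uniformly among strings of even parity. She plays $\xi_0$ at the gate, $\xi_h$ in layer $h\le H$, and $0$ elsewhere. This is a stationary policy.

Any $H$ of her bits are independent and uniform. So each new state bit is conditionally uniform, except for the last bit of a traversal that uses $\sigma$, which is $0$. This has two consequences. First, on $E_t$, the history of player 1 and her choice $\pi_1^t$ have the same law in both games. Second, from any initial state other than the gate, the expected cost does not depend on her policy, because $\xi_0$ is never used.

The policy that enters and plays $\sigma$ costs $0$ from the gate, whereas $\pi_1^t$ costs at least $\Delta(1-e_t)$. By (2),
$$\mathbb E_\sigma[\mathrm{Regret}_1(T)]\ge\frac\Delta S\sum_t\mathbb E_0\big[\mathbf 1_{E_t}(1-e_t)\big]\ge\frac{\Delta T}{2S}-N.$$
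Since $m^{H-1}<8N$, we have $\Delta\ge\gamma^2(8N)^{-1/\theta}/4$. The opponent's strings are independent of the play, so some fixed realization of them gives at least this expected regret. ∎

## B Analysis for Algorithm 1

The choice of parameters gives
$$\ln|\Pi_i|\le L/5,\qquad H\le L,\qquad\gamma^L/\kappa\le1/T,\qquad(1+\eta)^{nJ}\le2,$$
$$J^2\le\min\{T,4N\},\qquad KJ^2\le2T,\qquad T/J\le N,\qquad T\gamma^H\le R.$$
For $h<H$ we have $m^h<N$, so $(m\gamma)^h=(m^h)^{1-1/\theta}\le\max\{1,N^{1-1/\theta}\}$. With $J\le2T/N$ and (1), this yields
$$\frac1\beta=JD\le2mHR,\qquad0\le B_i\le\bar B:=\frac2J\ln\Big(1+\frac1{2\beta}\Big)=\widetilde O(J^{-1}).\tag{3}$$
In particular, $|\mathcal E|=\widetilde O(1)$.

### B.1 Proof of Theorem 2

By Lemma 2, actual play is an initial segment of the alarm-free process with probability at least $1-1/T$. The other event contributes at most $1/\kappa$. Gaps are nonnegative, so it suffices to bound the total gap of the alarm-free process.

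Let $G_c$ be $\mathrm{Gap}(q)$ just before the sweep of round $c$, and put $G_{J+1}=1/\kappa$. Summing Lemma 1 over the $J^2$ iterations and $J$ sweeps gives
$$\mathbb E\sum_{c=1}^{J+1}G_c=\widetilde O(1).\tag{4}$$

Fix round $c$. Let $q^0$ be its starting distribution. Let $q^j$ be the result of Line (a) in iteration $j$, and let $w^j$ be the weights used there. Unrolling Line (a) gives, coordinatewise,
$$q_i^j\le(1+\eta)^Jq_i^J\quad(0\le j\le J),\qquad\eta\sum_{j=1}^Jw_i^j\le(1+\eta)^Jq_i^J.\tag{5}$$

*Regular episodes.* The function $\mathrm{Gap}(q)$ is multilinear with nonnegative coefficients. So (5) gives $\mathrm{Gap}(q^j)\le2G_c$, and these episodes contribute at most $2KJ\,\mathbb EG_c$.

*Probing episodes.* In the turn of player $i$, the profile has law $(r_i^j,q_{-i}^j)$, where $r_i^j\le q_i^j+w_i^j$. By (5),
$$\sum_{j=1}^J\mathrm{Gap}(r_i^j,q_{-i}^j)\le2(J+1/\eta)G_c=2(1+2L)JG_c.$$
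Each iteration has $n$ turns of $JL$ episodes, so probing contributes $\widetilde O(J^2)\,\mathbb EG_c$.

*Sweep episodes.* Let $\pi^{(i)}$ be the profile after turn $i$. It has the law of the profile in a uniformly random episode of that turn. The turn therefore contributes $J^2\,\mathbb E\,\mathrm{Gap}(\pi^{(i)})$. With conditional probability at least $1/2$ no later player is active, so $\mathbb E\,\mathrm{Gap}(\pi^{(i)})\le2\,\mathbb E\,\mathrm{Gap}(\pi^{(n)})$. The next round starts from $\pi^{(n)}$, so (5) gives $\mathrm{Gap}(\pi^{(n)})\le2G_{c+1}$. This also holds trivially for $c=J$. The sweep contributes at most $4nJ^2\,\mathbb EG_{c+1}$.

By (4), the total is $\widetilde O(KJ+J^2)=\widetilde O(N)$. ∎

### B.2 Proof of Theorem 3

Every stationary policy is within total variation $m/T$, at each state, of a policy in $\Pi_i$. By coupling, their values differ by at most $m/(T\kappa^2)$. Restricting the comparator to $\Pi_i$ therefore costs at most $m/\kappa^2$. Probing and sweeps occupy at most $n(L+1)J^3$ episodes, each contributing at most $1/\kappa$.

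Over the regular and fallback episodes, the regret against $\pi$ is
$$\sum_t\big(V_i(\pi^t)-Y_t\big)+\sum_t\big(Y_t-\widetilde V_t(\pi)\big)+\sum_t\big(\widetilde V_t(\pi)-V_i(\pi,\pi^t_{-i})\big).$$
The first sum has expectation at most $T\gamma^H/\kappa$. By Lemma 5, the maximum over $\pi$ of the third has expectation at most $HL/\beta$. The regular episodes contribute at most $\Theta+H$ to the second, because the alarm statistic grows by at most $H$ per episode.

For a fallback episode with distribution $q_i^t$, put $U_t=\sum_{h<H}C_i^h/(x^{q_i^t}(\tau^h)+\beta)$. By (1), its conditional mean is at most $D$. The definitions and Cauchy–Schwarz give
$$Y_t-\langle q_i^t,\widetilde V_t\rangle=\beta U_t,\qquad\langle q_i^t,\widetilde V_t^2\rangle\le HU_t.$$
For nonnegative losses, exponential weights satisfies
$$\sum_t\big(\langle q_i^t,\widetilde V_t\rangle-\widetilde V_t(\pi)\big)\le\frac{\ln|\Pi_i|}\beta+\frac\beta2\sum_t\langle q_i^t,\widetilde V_t^2\rangle\quad\text{for all }\pi.$$
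Hence the maximum over $\pi$ of the fallback contribution has expectation at most $L/\beta+(1+H/2)\beta DT$. By (3) and $\beta DT=T/J\le N$, the total is $\widetilde O(R+J^3)$. ∎

### B.3 Proof of Corollary 1

Let $c=\min\{\rho,\nu\}$. For necessity, apply Theorem 1 with $N=T^{c+\epsilon}$, where $\epsilon>0$. Since $S=O(\ln T)$, its hypothesis holds for large $T$. Its conclusion gives $T^{1-(c+\epsilon)/\theta}=O(T^{\rho+\epsilon}\ln T)$. Letting $\epsilon\to0$ yields $1-c/\theta\le\rho$.

For sufficiency, $\rho+3c\ge3$ implies $c\ge2/3$. Run Algorithm 1 with $N=T^c$. The three exponents in Theorem 3 are $1-c/\theta$, $c$ and $3(1-c)$, and each is at most $\rho$. ∎

### B.4 Proof of Lemma 1

**Part 1.** Let $q^-$ and $q$ be the distributions before and after Line (a), and write $g_i=g_i(\cdot\,;q)$. The update is equivalent to
$$q_i-q_i^-=\eta\,(w_i-|w_i|q_i).$$
Each $q_i$ thus moves by at most $\eta$ in total variation. Lemma 3 and (3) give
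$$\Psi(q)-\Psi(q^-)\le\eta\sum_i\langle w_i-|w_i|q_i,\,g_i\rangle+\widetilde O(J^{-2}).$$
Line (d) gives the exact identity
$$|w_i^{\rm new}|+o_i-|w_i|=\eta\langle w_i,u_i\rangle=-\eta\langle w_i-|w_i|q_i,\,\hat g_i\rangle.$$
Adding these and taking conditional expectations,
$$\mathbb E\Big[\mathcal E^{\rm new}+\sum_io_i\Big]-\mathcal E\le\eta\sum_i\langle w_i-|w_i|q_i,\,g_i-\mathbb E\hat g_i\rangle+\widetilde O(J^{-2}).$$
By Lemma 4, each inner product is at most $\widetilde O(J^{-1})$. This proves Part 1.

**Part 2.** Let $\pi^{(0)}\sim q$ be the initial profile of the sweep. An active player faces a fixed MDP. By Lemma 6 with $M=J^2$, the policy she adopts has expected suboptimality $\widetilde O(J^{-1})$. The potential identity gives
$$\mathbb E\,\Phi(\pi^{(i)})\le\mathbb E\,\Phi(\pi^{(i-1)})-\frac1{2n}\mathbb E\,\mathrm{Gap}_i(\pi^{(i-1)})+\widetilde O(J^{-1}).$$
With probability at least $1/2$, independently of $\pi^{(0)}$, no earlier player is active. Hence $\mathbb E\,\mathrm{Gap}_i(\pi^{(i-1)})\ge\frac12\mathbb E\,\mathrm{Gap}_i(\pi^{(0)})$. Summing over $i$,
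$$\mathbb E\,\Phi(\pi^{(n)})\le\Phi(q)-\frac{\mathrm{Gap}(q)}{4n}+\widetilde O(J^{-1}).$$
The sweep leaves the weights unchanged, and $\Psi\le\Phi\le\Psi+n\bar B$. Part 2 follows from (3). ∎

### B.5 Proof of Lemma 2

The alarm-free process does not depend on $\Theta$. It is therefore enough to bound the statistic by $\widetilde O(R)$ and then choose $C$.

**The overflow is small.** By Lemma 1 and $|\mathcal E|=\widetilde O(1)$, there is a deterministic $A=\widetilde O(1)$ that bounds the conditional expectation of all future overflow, at the start and after any iteration. By Markov's inequality, the future overflow exceeds $2A$ with conditional probability at most $1/2$. One iteration adds at most $n$. Apply this bound at the successive stopping times at which more than $2A$ of new overflow has accumulated. With probability at least $1-2^{-L}$, the total overflow is at most $L(2A+n)=\widetilde O(1)$.

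**No policy looks much better.** Fix a player and number the iterations $j=1,\dots,J^2$ across rounds. Her weights never exceed one, so for every $\pi$ and $k$,
$$\frac1{|\Pi_i|}\prod_{j\le k}\frac{1+\eta u_i^j(\pi)}{1+o_i^j}\le1.$$
We have $|\eta u_i^j|\le1/2$, and $\ln(1+z)\ge z-z^2$ on this range. Therefore, on the event above,
$$\sum_{j\le k}u_i^j(\pi)\le\frac{\ln|\Pi_i|+\sum_jo_i^j}\eta+\eta L^2J^2=\widetilde O(J).$$
By Lemma 4, the conditional mean of $u_i^j(\pi)$ is at least $\langle q_i^j,g_i^j\rangle-g_i^j(\pi)-\widetilde O(J^{-1})$. Apply the maximal Azuma inequality with failure probability $e^{-L}$ for each $(i,\pi)$. For all $k$,
$$\sum_{j\le k}\big(\langle q_i^j,g_i^j\rangle-g_i^j(\pi)\big)\le\widetilde O(J).$$
Now index $q_i$ and $g_i$ by regular episodes. An incomplete iteration adds at most $K/\kappa$. So over any initial segment of these episodes,
$$\sum_t\big(\langle q_i^t,g_i^t\rangle-g_i^t(\pi)\big)\le\widetilde O(KJ)=\widetilde O(N).\tag{6}$$

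**The statistic is small.** By (1),
$$V_i(q)-\langle q_i,g_i\rangle=\sum_{|\tau|\le H}\ell_i(\tau;q_{-i})\frac{2\beta\,x^{q_i}(\tau)}{x^{q_i}(\tau)+2\beta}\le2\beta D=\frac2J.$$
The conditional mean of $Y_t\in[0,H]$ is at most $V_i(q^t)$, and there are at most $2T$ regular episodes. The maximal Azuma inequality, with failure probability $e^{-L}$ per player, gives
$$\sum_t\big(Y_t-\langle q_i^t,g_i^t\rangle\big)\le4T/J+\widetilde O(\sqrt T)=\widetilde O(N).$$
Lemma 5 and (3) give $\sum_t(g_i^t(\pi)-\widetilde V_t(\pi))\le2T\gamma^H/\kappa+HL/\beta=\widetilde O(R)$. Adding these two bounds to (6) bounds the statistic by $\widetilde O(R)$. The total failure probability is at most $2^{-L}+n(H+2)e^{L/5}e^{-L}\le1/T$. ∎

### B.6 Auxiliary Lemmas

**Lemma 3 (Descent).** *If each $q_i$ is within total variation $\eta$ of $q_i^-$, then*
$$\Psi(q)-\Psi(q^-)\le\sum_i\langle q_i-q_i^-,\,g_i(\cdot\,;q)\rangle+2n^2\eta^2/\kappa+n^2\eta\bar B.$$

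*Proof.* Move the players one at a time, and let $p_{-i}$ be the others' distributions when player $i$ moves. By the potential identity, $\Phi-B_i$ changes by the same amount as $V_i-B_i$. By convexity, this change is at most $\langle q_i-q_i^-,\,g_i(\cdot\,;q_i,p_{-i})\rangle$.

Each coordinate of this gradient is an average, over the others' policies, of numbers in $[0,1/\kappa]$. Replacing $p_{-i}$ by $q_{-i}$ changes it by at most $n\eta/\kappa$. The inner product therefore changes by at most $2n\eta^2/\kappa$.

For $k\ne i$, the barrier $B_k$ is an average over $\pi_i\sim q_i$ of numbers in $[0,\bar B]$, so it changes by at most $\eta\bar B$. Summing over $i$ proves the claim. ∎

**Lemma 4 (Probing).** *In the alarm-free process, conditionally on the history before probing, $\mathbb E\hat g_i(\pi)\le g_i(\pi;q)$ for every $\pi$, and $\langle q_i+w_i,\,g_i-\mathbb E\hat g_i\rangle=\widetilde O(J^{-1})$.*

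*Proof.* Condition on the policies held by the other players, so that player $i$ faces a fixed MDP. Draw a *full table* in advance, consisting of an initial state and an independent outcome for each $(h,s,a)$ with $h<L$. Use that initial state in the first probing episode, use each entry at its first visit, and use fresh draws everywhere else. The probing episodes then have their correct law, and the recorded table is part of the full table.

Let $\bar g_i$ be computed from the full table as $\hat g_i$ is from the recorded one. Costs are nonnegative, so $\hat g_i\le\bar g_i$. A simulated trajectory of a fixed policy uses each entry at most once, so it has the true law up to step $L$. After averaging over the held policies as well,
$$g_i-\gamma^L/\kappa\le\mathbb E\bar g_i\le g_i.$$
This proves the first claim.

Now simulate one trajectory in the full table with a fresh policy from $r_i$. Let $d$ be the probability that it visits a given $(h,s,a)$, conditionally on the held policies. Each of the $JL$ independent probing episodes visits this triple with the same probability $d$. The probability that the triple is visited in the simulation and missing from the record is therefore at most
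$$\min\{d,(1-d)^{JL}\}\le\max\{1/J,e^{-L}\}=1/J.$$
There are at most $LSm$ triples, and a trajectory costs at most $L$. Hence $\mathbb E\langle r_i,\bar g_i-\hat g_i\rangle\le L^2Sm/J$. Since $q_i+w_i\le2r_i$, the second claim follows. ∎

**Lemma 5 (Implicit exploration).**

1. *Against arbitrary opponents, summing over regular and fallback episodes,*
$$\mathbb E\max_{\pi\in\Pi_i}\sum_t\big(\widetilde V_t(\pi)-V_i(\pi,\pi_{-i}^t)\big)\le HL/\beta.$$
2. *In the alarm-free process, fix $i$ and $\pi$. With probability at least $1-He^{-L}$, every initial segment of the regular episodes satisfies*
$$\sum_t\big(g_i^t(\pi)-\gamma^H/\kappa-\widetilde V_t(\pi)\big)\le HL/\beta.$$

*Proof.* Fix $h<H$ and $\pi$. Write $z=C_i^hx^\pi(\tau^h)\in[0,1]$, $x=x^{q_i}(\tau^h)$ and $X_t=z/(x+\beta)$, with $X_t=0$ if the episode has stopped. Then
$$e^{\beta X_t}\le1+\frac{\beta z}x,\qquad e^{-\beta X_t}\le\frac1{1+\beta X_t}\le1-\frac{\beta z}{x+2\beta}.$$
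The first inequality is the argument of Neu (2015): with $v=\beta z/x$, we have $\beta X_t\le v/(1+v)\le\ln(1+v)$.

For Part 1, condition on the past and on $\pi_{-i}^t$. Put $v_t=\sum_{|\tau|=h+1}\ell_i(\tau;\pi_{-i}^t)x^\pi(\tau)$. By (1), $\mathbb Ee^{\beta X_t}\le e^{\beta v_t}$. Thus $\exp(\beta\sum_t(X_t-v_t))$ is a supermartingale, and Jensen's inequality gives $\mathbb E\max_\pi\sum_t(X_t-v_t)\le\ln|\Pi_i|/\beta$. Sum over $h<H$. The corresponding terms $v_t$ add up to at most $V_i(\pi,\pi_{-i}^t)$.

For Part 2, condition on the past only. Put $v_t'=\sum_{|\tau|=h+1}\ell_i(\tau;q_{-i}^t)x^\pi(\tau)\phi(\tau)$. By (1), $\mathbb Ee^{-\beta X_t}\le e^{-\beta v_t'}$. By Ville's inequality, $\sum_t(v_t'-X_t)\le L/\beta$ at all times with probability at least $1-e^{-L}$. Sum over $h<H$. The corresponding terms $v_t'$ add up to at least $g_i^t(\pi)-\gamma^H/\kappa$. ∎

**Lemma 6 (Learning a fixed MDP).** *Consider an MDP with costs in $[0,1]$, stopping probability at least $\kappa$, and optimal value $V^*$. For $M\le T$, there is a learner that plays one deterministic stationary policy per episode and satisfies $\mathbb E\sum_{t\le M}(V(\pi^t)-V^*)=\widetilde O(\sqrt M)$.*

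*Proof.* We use the standard optimism argument. In each episode, record the outcome of the first visit to each pair $(s,a)$. Let $k_t(s,a)$ be the number of records before episode $t$, and put $b_t(s,a)=\sqrt{L/\max\{1,k_t(s,a)\}}$. Take empirical means to be zero when there are no records. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ every empirical mean cost and transition probability is within $b_t$ of the truth at all times.

Consider the models within these intervals that have costs in $[0,1]$ and stopping probability at least $\kappa$. Choose a model and a deterministic policy of least value, and play that policy. If there is no such model, play any deterministic policy.

Whenever the intervals are valid, the chosen value is at most $V^*$. Expanding the difference of the two Bellman equations along the true trajectory gives
$$V(\pi^t)-V^*\le\frac{2(S+1)}\kappa\,\mathbb E_{\pi^t}\sum_hb_t(s^h,a^h)\le\frac{2(S+1)}{\kappa^2}\sum_{s,a}\mathbb P_{\pi^t}\big((s,a)\text{ is visited}\big)\,b_t(s,a).$$
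The last step holds because a pair, once reached, is visited at most $1/\kappa$ times in expectation. Every episode that visits $(s,a)$ increases its count by one. The sum of $b_t(s,a)$ over such episodes is therefore at most $\sqrt L(1+2\sqrt M)$. Summing over pairs, and adding $1/\kappa$ for the failure event, proves the claim. ∎
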